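# Convergence of Metric Hedonic Games on the Line Is PSPACE-Complete for Average and Cutoff Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a metric hedonic game on the line, $n$ agents with real values split into at most $k$ coalitions, and each agent wants to be close to its fellow members. Jump equilibria always exist and are easy to compute. For the Average and Cutoff cost functions, however, improving jumps can cycle. This raises the question of whether the agents can always escape from such cycles.

We show that they cannot, and that their dynamics can carry out any space-bounded computation. For both cost functions, with $k$ part of the input, it is PSPACE-complete to decide whether some, or every, maximal sequence of improving jumps from a given coalition structure ends in an equilibrium. In our instances at most one improving jump is available at any time, so the result does not depend on how agents are scheduled. The only path to an equilibrium can have length $2^{\Omega(k)}$, with $n$ polynomial in $k$. For Average costs, 20 agents and two coalitions already suffice to make every equilibrium unreachable. In contrast, for Maximum costs with distinct values and cost-free isolation, an equilibrium can always be reached within $O(kn^2)$ jumps.

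## 1 Introduction

A language school offers a fixed number of conversation classes and lets its students change class whenever they like. Every student wants classmates whose fluency is close to their own. The school could compute an assignment in which nobody wants to change. It would rather leave the matter to the students, expecting that they will eventually settle down.

This is a *metric hedonic game on the line*, in the terminology of de la Haye, Lenzner, Soheil and Wunderlich [1]. They study three cost functions, called Average, Cutoff and Maximum. Stable assignments exist for all three. Under Maximum costs every sequence of improving moves is finite, while the other two admit cycles.

A cycle alone need not worry the school. Stable marriage [5] and singleton congestion games with player-specific costs [6] also have cycles, yet from every state some improving path leads to stability. Randomly chosen moves then converge with probability one. The following example shows that the line behaves differently.

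**Example 1.1.** Let the cost of an agent be its average distance to the other members of its coalition, and let $k=2$. Consider the coalitions
$$\{0,0,0,4,4,4,4,4,4\}\quad\text{and}\quad\{2,2,2,2,2,2,6,6,6\},$$
a scaled version of an unsorted equilibrium from [1, 2]. Add two agents with values $1$ and $3$, each to either coalition. Over the four resulting structures, the other 18 agents have the following costs.

| Value of the agent | $0$ | $4$ | $2$ | $6$ |
|---|---|---|---|---|
| Largest cost in its own coalition | $3$ | $5/3$ | $3/2$ | $29/9$ |
| Smallest cost in the other coalition | $34/11$ | $19/10$ | $20/11$ | $33/10$ |

So none of them ever moves. In either coalition, agent $1$ pays $21/9$ without agent $3$ and $23/10<21/9$ with it. Agent $3$ pays $15/9$ without agent $1$ and $17/10>15/9$ with it. Thus agent $1$ follows agent $3$, agent $3$ flees, and no other improving move ever arises. ◁

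We show that such pursuits can be assembled into a computer.

### 1.1 Model

**Agents and Coalition Structures.** We use the model of [1]. An instance consists of agents $[n]$ with values $v_1,\dots,v_n\in\mathbb R$ and a number $k\le n$. A *coalition structure* partitions the agents into $k$ possibly empty coalitions. For distinct values, it is *sorted* if the intervals spanned by its coalitions are pairwise disjoint.

**Cost Functions.** The cost of agent $i$ in coalition $C$ depends on the distances $|v_i-v_j|$ for $j\in C\setminus\{i\}$.

- The *Average* cost is their mean.
- The *Maximum* cost is their maximum.
- The *Cutoff* cost is the fraction of them that exceed a threshold $\lambda>0$. Agents at distance at most $\lambda$ are *friends*.

An agent that is alone pays $0$ in the *happy in isolation* (HIS) setting and $\infty$ in the *unhappy in isolation* (UIS) setting.

**Dynamics.** An *improving jump* moves one agent to another coalition and strictly lowers its cost. A structure without an improving jump is an *equilibrium*. A game has the *finite improvement property* (FIP) if every sequence of improving jumps is finite. It is *weakly acyclic* (cf. [7]) if from every structure some such sequence reaches an equilibrium.

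We call the dynamics from a structure *forced* if every reachable structure admits at most one improving jump. Both the moving agent and its destination are then determined.

**Decision Problems.** The input is an instance with rational data and an initial structure. *Possible Convergence* asks whether some sequence of improving jumps from this structure reaches an equilibrium. *Necessary Convergence* asks whether every such sequence is finite.

| | Average | Cutoff | Maximum |
|---|---|---|---|
| Equilibrium exists | yes [1, 2] | yes [1] | yes [1] |
| FIP | no [2] | no [1] | yes [1] |
| Weakly acyclic | **no**, E1.1 | **no**, C5.2 | yes, by the FIP |
| Shortest path to an equilibrium, if one is reachable | **can be** $2^{\Omega(k)}$, C5.2 | **can be** $2^{\Omega(n)}$, C5.2 | $O(kn^2)$, P5.3† |
| Possible and Necessary Convergence | **PSPACE-complete**, T5.1 | **PSPACE-complete**, T5.1 | always yes |

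*Table 1: Result overview. The number $k$ is part of the input. All entries hold for HIS and UIS, except †, which assumes HIS and distinct values.*

### 1.2 Related Work

Milchtaich and Winter [2] introduced the Average game on the line. They proved that a sorted equilibrium exists, and they exhibited unsorted equilibria and an improving cycle. They also study a myopic process that ends in a sorted equilibrium. Improving jumps under Average costs cannot guarantee this from every start, since unsorted equilibria exist. We ask whether they can reach any equilibrium at all. De la Haye et al. [1] extended the existence result to Cutoff and Maximum costs and determined which variants have the FIP. These two papers are the closest to ours.

In clustering, equilibria of the Average game with HIS are called individually preference stable [3]. Mosenzon and Vakilian [4] showed that the dynamics terminate in every metric space if agents move only when they gain a factor of more than $2\log n$. We consider ordinary improving jumps, whose gains may be small.

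Goemans, Mirrokni and Vetta [8] proposed the terminal components of best-response dynamics as a solution concept. Fabrikant and Papadimitriou [9] and Mirrokni and Skopalik [10] proved PSPACE-completeness of related questions, for example in graphical games and player-specific congestion games. For several classes of hedonic games, hardness of possible and necessary convergence was shown by Brandt, Bullinger and Wilczynski [11] and by Zech and Bullinger [12]. Such reductions can prescribe individual preferences or strategy sets. Here an agent is a single number, all agents have the same cost function, every coalition is open to everybody, and an equilibrium always exists.

We borrow two ideas. Computing with a single signal that travels through asynchronous modules goes back at least to Keller [13]. Describing a distribution by its convex mean-distance function, and modifying it by drawing chords, is familiar from one-dimensional potential theory [14].

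### 1.3 Our Contribution

Table 1 summarizes the results. Of the nine game variants in [1], five have the FIP: the three swap games and the two Maximum jump games. We prove that **in each of the other four, Possible and Necessary Convergence are PSPACE-complete** when $k$ is part of the input (Theorem 5.1).

The hardness holds for forced dynamics and polynomially bounded integer values. It therefore applies equally to best responses, random activation and any other rule for choosing among improving jumps. For Cutoff costs it holds even if all coalition sizes stay below an absolute constant. We also obtain exponentially long forced paths and cycles (Corollary 5.2).

Section 2 introduces a simple kind of asynchronous network and shows that it can iterate any Boolean circuit. Sections 3 and 4 simulate these networks under Average and Cutoff costs. Both constructions start from an unsorted equilibrium of *anchors*, agents that never move, and add *mobile* agents that are almost indifferent between two or three coalitions. Section 5 derives the hardness results and the contrasting bound for Maximum costs.

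## 2 Serial Networks

A *network* consists of *units* joined by Boolean *wires*. A *state* assigns a value to each wire. There are two kinds of units.

- A **gate** has one or two inputs and one output. It is *excited* if its output differs from the NAND of its inputs, and *firing* it flips the output. A gate with one input is an *inverter*.
- A **selector** has one input $x$ and two outputs $y_0,y_1$, which are never both $1$. Two inverters $g_0,g_1$ of the network are its *guards*. Branch $i$ is *open* if the input of $g_i$ is $1$. The selector is excited in two cases:
  - If $x=0$ and $y_0=y_1=0$, firing raises the output of an open branch.
  - If $x=1$ and some $y_i=1$, firing lowers that output.

A selector thus consults its guards only when it raises an output. It remembers its choice until $x$ returns to $1$.

We require that every wire is the output of exactly one unit and is used as an input at most once. No unit feeds itself, the two outputs of a selector feed different units, and no inverter is used as a guard twice.

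A network with an initial state is *serial* if, in every state reachable by firings, at most one unit is excited and an excited selector with $x=0$ has exactly one open branch. A serial network has a single run.

Our source problem is *Iterated Circuit*. Given a Boolean circuit $G\colon\{0,1\}^s\to\{0,1\}^s$ and a string $z$, it asks whether some iterate $G^t(z)$ with $t\ge1$ starts with $1$. It is PSPACE-hard, since $G$ can perform one step of a space-bounded Turing machine and record acceptance in the first bit. We may assume that $G(z)$ starts with $0$, that $G$ consists of two-input NAND nodes, and that each output is such a node.

**Lemma 2.1.** *From $G$ and $z$ one can construct in polynomial time a serial network with $O(|G|)$ units whose run is finite if and only if some iterate starts with $1$. The run passes through states that encode $G(z),G^2(z),\dots$, for as long as these strings start with $0$.*

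*Proof.* An OR of two wires can be built from two inverters and a gate.

*Cells.* A cell has a *trigger* wire, a *done* wire, two selectors $\sigma,\sigma'$ and two *rails*, numbered $0$ and $1$. A rail is a chain of a positive even number of inverters. The parts are joined as follows.

- The trigger passes through an inverter into $\sigma$. Output $1$ of $\sigma$ passes through an inverter into $\sigma'$.
- The OR of the outputs $0$ of $\sigma$ and $\sigma'$ enters rail $1$. Output $1$ of $\sigma'$ enters rail $0$.
- The done wire is the OR of the ends of the two rails.

Consider a cell with no excited unit. It is *idle* if its trigger is $0$; then its selector outputs, both rails and its done wire carry $0$. It *holds* the bit $v$ if its trigger and rail $v$ carry $1$ and the other rail carries $0$; then its done wire is $1$.

A selector *reads* a cell if, for $v=0,1$, its guard $g_v$ is an inverter in an odd position on rail $v$ of that cell. If the cell holds $v$, then exactly branch $v$ is open. We make each rail long enough to give all its readers separate guards.

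Suppose that $\sigma$ and $\sigma'$ read cells holding $a$ and $b$, and that the trigger of their own idle cell rises.

- If $a=0$, the change passes through output $0$ of $\sigma$ and rail $1$.
- If $a=1$, it reaches $\sigma'$. It then passes through rail $1$ if $b=0$ and through rail $0$ if $b=1$.

In each case the done wire rises last, and the cell holds $\mathrm{NAND}(a,b)$. When the trigger later falls, the change follows the same path, whatever the guards show by then. The done wire falls last, and the cell is idle again.

*Banks.* A bank has one cell for each node of $G$, in topological order. The done wire of each cell is the trigger of the next. The first trigger and the last done wire serve as those of the bank.

Take three banks, indexed modulo $3$. The selectors of a cell in bank $j$ read the cells of its two arguments. An argument that is a node is read in bank $j$. An input bit of $G$ is read from the corresponding output cell of bank $j-1$. The done wire of bank $j$ passes through an inverter to the trigger of bank $j+2$.

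Call a state a *phase $(j,z')$* if bank $j$ holds an evaluation of $G$ with output $z'$ and the other banks are idle, except that the trigger of bank $j+1$ has just risen. The three inverters between the banks are then not excited. The only excited unit is the first inverter of bank $j+1$.

From this state, bank $j+1$ evaluates $G(z')$ cell by cell. Its done wire rises, which lowers the trigger of bank $j$. Bank $j$ becomes idle, which raises the trigger of bank $j+2$. This is phase $(j+1,G(z'))$. We start in phase $(0,G(z))$.

A firing leaves the fired unit unexcited and changes an input of at most one other unit. Hence at most one unit is ever excited. Selectors raise outputs only while the cells they read hold a bit, so the network is serial.

*Stopping.* In each bank, modify the cell of the first output bit. Remove its final OR, use the end of rail $0$ as its done wire, and leave the end of rail $1$ unused. If the cell computes $0$, it behaves as before. If it computes $1$, the change runs off the end of rail $1$ and no unit remains excited. ∎

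We say that an instance *simulates* a serial network if the network states can be encoded by distinct coalition structures with the following property. From the encoded initial state the dynamics are forced, they visit the encoded states of the run in order, and they are finite exactly if the run is finite.

## 3 Average Costs

Suppose an agent has average distance $\theta$ to a large coalition. A newcomer at distance $d$ from the agent changes this average by an amount proportional to $d-\theta$. The distance is symmetric, but $\theta$ depends on the agent. We choose three locations at which the resulting influences run in one direction only.

### 3.1 Room Games

There are three *types* $\mathsf L,\mathsf M,\mathsf H$, with locations $\pi=0,2,5$ and base costs $\theta=2,3,5$, respectively. The influence of type $t$ on type $s$ is $\varphi(s,t)=|\pi_s-\pi_t|-\theta_s$.

| $\varphi(s,t)$ | $t=\mathsf L$ | $t=\mathsf M$ | $t=\mathsf H$ |
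|---|---|---|---|
| $s=\mathsf L$ | $-2$ | $0$ | $3$ |
| $s=\mathsf M$ | $-1$ | $-3$ | $0$ |
| $s=\mathsf H$ | $0$ | $-2$ | $-5$ |

So $\mathsf L$ avoids $\mathsf H$, $\mathsf M$ follows $\mathsf L$, and $\mathsf H$ follows $\mathsf M$. In each of these pairs the second type is indifferent to the first.

**Definition 3.1.** A *room game* has $k$ rooms with weights $w_R\in\{1,20\}$ and $N$ mobile agents. Agent $i$ has a type $t_i$ and at most three *permitted* rooms. For each permitted room $R$ it has a bias $b_{iR}\in\frac12\mathbb Z$ with $|b_{iR}|\le10$. A *placement* assigns each agent to a permitted room. If $J$ is the set of other agents placed in $R$, the *room cost* of $i$ in $R$ is
$$b_{iR}+w_R\sum_{j\in J}\varphi(t_i,t_j).$$

Strategy sets, weights and biases do not exist in the hedonic game. The next lemma creates all three from the agents' values.

**Lemma 3.2.** *Given a room game, one can construct in polynomial time an Average instance with one coalition per room and polynomially bounded integer values. Its agents are the mobile agents and, for each room, a set of at least two anchors. In the coalition structure given by any placement:*

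1. *No anchor has an improving jump.*
2. *No mobile agent has an improving jump to a room that is not permitted for it.*
3. *If a mobile agent has different room costs in two permitted rooms, its Average costs in these rooms are strictly ordered in the same way.*

*Proof sketch.* Choose a convex function $F$ with $F(0)=2$, $F(2)=3$ and $F(5)=5$. Give the rooms disjoint sets of *sites*. The anchors of a room can be distributed over its sites so that their mean distance from $x$ is the piecewise linear interpolation of $F$ at those sites. Chords lie above $F$, so every anchor prefers its own room.

Near each mobile agent, we choose the sites so that the chords of its permitted rooms meet in one point, below all other chords. Small displacements of anchors create the biases, and the numbers of anchors create the weights. The full proof is in Appendix A. ∎

### 3.2 Simulation

**Theorem 3.3.** *For every serial network with $r$ units, one can construct in polynomial time an Average instance that simulates it. The instance has $k=O(r)$ and polynomially bounded integer values, and every coalition has at least two members throughout.*

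*Proof.* By Lemma 3.2, it suffices to give a room game that simulates the network and in which, along the run, no agent is indifferent between its current room and another permitted room.

*Rooms.* Each unit $u$ has an input room $I_u$, of weight $1$ for a gate and $20$ for a selector. Each gate also has a room $P_u$ of weight $1$. Each wire $y$ has a room $U_y$ of weight $1$ and a room $V_y$ of weight $20$.

The *target* $T_y$ of a wire $y$ is the input room of the unit it feeds, or a fresh room of weight $1$ if $y$ is unused. Its *source* $S_y$ is $P_u$ if $y$ is the output of a gate $u$. If $y$ is output $i$ of a selector, its source is the input room $I_{g_i}$ of the guard $g_i$.

*Agents.* Each unit has a *head*. Each wire $y$ has agents $h_y$, $\ell_y$ and a *carrier* $c_y$. The table lists the permitted rooms with their biases in brackets.

| Agent | Type | Permitted rooms |
|---|---|---|
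| head of a gate $u$ with $d$ inputs | $\mathsf M$ | $I_u\ (3d-1)$, $P_u\ (0)$ |
| head of a selector $u$ | $\mathsf H$ | $I_u\ (-1)$, $S_{y_0}\ (0)$, $S_{y_1}\ (0)$ |
| $h_y$, for a gate output $y$ | $\mathsf H$ | $S_y\ (1)$, $U_y\ (0)$ |
| $h_y$, for a selector output $y$ | $\mathsf H$ | $S_y\ (9/2)$, $U_y\ (0)$ |
| $\ell_y$ | $\mathsf L$ | $U_y\ (-1)$, $V_y\ (0)$ |
| $c_y$ | $\mathsf M$ | $V_y\ (10)$, $T_y\ (0)$ |

*Encoding.* The agents $(h_y,\ell_y,c_y)$ are in $(S_y,U_y,T_y)$ if $y=1$, and in $(U_y,V_y,V_y)$ if $y=0$. The head of $u$ is in $S_y$ if an output $y$ of $u$ is $1$, and in $I_u$ otherwise.

*Wire agents.* The following preferences are strict and hold in every placement.

- The carrier pays $-10$ in $V_y$ if $\ell_y$ is there and $10$ otherwise. In $T_y$ it pays between $-6$ and $0$. So it prefers $V_y$ exactly if $\ell_y$ is in $V_y$.
- Agent $\ell_y$ pays $0$ in $V_y$. In $U_y$ it pays $2$ if $h_y$ is there and $-1$ otherwise. So it prefers $V_y$ exactly if $h_y$ is in $U_y$.
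- Agent $h_y$ pays $0$ in $U_y$. Let $e=1$ if the head of the unit with output $y$ is in $S_y$, and $e=0$ otherwise. For a gate output, $h_y$ pays $1-2e$ in $S_y$. For a selector output it pays $9/2-2\mu_y-5e$, where $\mu_y\le2$ counts the agents of type $\mathsf M$ in $S_y$. In both cases it prefers $S_y$ exactly if $e=1$.

*Gate heads.* The head pays $0$ in $P_u$. In $I_u$ it pays $-1$ if all inputs are $1$, and at least $2$ otherwise. If the gate is a guard, the selector's agents that visit $I_u$ have type $\mathsf H$ and do not affect these costs. So the head wants to move exactly if the gate is excited.

*Selector heads.* In $I_u$ the head pays $-41$ if the input $x$ is $1$, and $-1$ if $x=0$. For an output $y$, it pays $-2\mu_y$ in $S_y$ if $h_y$ is absent and $-2\mu_y-5$ if $h_y$ is present. There are three situations.

- The head is in $I_u$ and $x=1$. Then it strictly prefers to stay.
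- The head is in $S_y$ together with $h_y$. It pays at most $-5$ there and would pay at least $-4$ in the other source. So it stays if $x=0$. If $x=1$, its only improving jump is to $I_u$. This holds wherever the guards' agents are.
- The head is in $I_u$ and $x=0$. The selector is then excited, so its guards are not, and exactly one branch is open. We have $\mu_y=2$ for the open branch and $\mu_y=0$ for the other. The head therefore pays $-4$ and $0$ in the two sources, compared with $-1$ now. Its only improving jump is to the source of the open branch, where it then strictly prefers to stay.

Consequently, in the encoding of a state of the run, the only improving jump is that of the head of the excited unit, if there is one. Let $y$ be the output that should change. The jump of the head is followed by forced jumps of $h_y$, $\ell_y$ and $c_y$, in this order. No unit's input changes before the last of them, so by the preferences above no other agent wants to move in between. After the four jumps we have the encoding of the next state. ∎

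## 4 Cutoff Costs

Under Cutoff costs, a newcomer is either a friend or not, so we need a different mechanism. An agent with few friends in a coalition reacts strongly to one more friend, and comparatively weakly to a change in the coalition's size. We pair such agents with agents that have more friends, and we use coalitions of two sizes.

We call the fraction of friends the *utility* of an agent. It equals one minus the cost.

### 4.1 Construction

Fix $\lambda=10$ and the constants
$$W=500.5,\qquad m=12W=6006,\qquad M=Wm=3\,006\,003,\qquad K=24W=2m.$$

Each unit $u$ has a *small* coalition $I_u$ with $m-1$ anchors. Each gate also has a *large* coalition with $M-1$ anchors.

The target $T_y$ of a wire $y$ is the small coalition of the unit it feeds, or a fresh small coalition if $y$ is unused. If $y$ is the output of a gate, its source $S_y$ is the large coalition of that gate. If $y$ is output $i$ of a selector, $S_y$ is the large coalition of the guard $g_i$.

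The mobile agents of unit $u$ are a *head* and one *carrier* for each output. The head is permitted in $I_u$ and in the sources of its outputs. The carrier of $y$ is permitted in $S_y$ and $T_y$.

**Lemma 4.1.** *For a network with $r$ units, one can assign integer values of magnitude $O(r)$ to all agents, in polynomial time, so that:*

1. *Two mobile agents are friends exactly if they belong to the same unit.*
2. *The head of $u$ has $24$ friends among the anchors of $I_u$. Among the anchors of each permitted large coalition it has $K+1$ friends if $u$ is a gate, and $K$ if $u$ is a selector.*
3. *For some $\alpha\in\{3,5\}$, the carrier of $y$ has $\alpha$ friends among the anchors of $T_y$ and $\alpha W-\frac12$ among those of $S_y$.*
4. *While all anchors are in their own coalitions and all mobile agents are in permitted ones, no anchor has an improving jump, and no mobile agent has one to a coalition not permitted for it.*

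*Proof sketch.* Each unit gets its own stretch of the line. The anchors that the head needs lie on one side of the mobile agents, and those that the carriers need lie on the other. Three further layers of anchors, beyond the reach of the mobile agents, hold them in place. The full proof is in Appendix B. ∎

### 4.2 Simulation

**Theorem 4.2.** *For every serial network with $r$ units, one can construct in polynomial time a Cutoff instance with $\lambda=10$ that simulates it. The instance has $n,k=O(r)$ and integer values of magnitude $O(r)$. Every coalition has between $2$ and $M+3$ members throughout.*

*Proof.* Use the values from Lemma 4.1, so that only jumps between permitted coalitions matter.

*Encoding.* The carrier of $y$ is in $S_y$ if $y=1$ and in $T_y$ if $y=0$. The head of $u$ is in $S_y$ if an output $y$ of $u$ is $1$, and in $I_u$ otherwise.

*Carriers.* In $T_y$ the carrier meets at most two other mobile agents, and neither is a friend. Its utility there lies between $\alpha/(m+1)$ and $\alpha/(m-1)$. In $S_y$ it can meet its own head and at most two agents of another unit. We have
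$$\frac{\alpha W-\frac12}{M-1}<\frac{\alpha}{m+1}\qquad\text{and}\qquad\frac{\alpha}{m-1}<\frac{\alpha W+\frac12}{M+2}.$$
Indeed, these inequalities are equivalent to $\alpha(W+1)<\frac{m+1}2$ and $\alpha(W+2)<\frac{m-1}2$, which hold for $\alpha\le5$. So the carrier strictly prefers $S_y$ if its head is there, and strictly prefers $T_y$ otherwise.

*Heads.* We use the chain
$$\frac{K}{M+1}<\frac{24}{m}<\frac{K}{M-1}<\frac{K+1}{M+2}<\frac{K+2}{M}<\frac{24}{m-1}.\tag{1}$$
The first two inequalities follow from $K/M=24/m$. The third is equivalent to $3K+1<M$, the fourth is clear, and the last is equivalent to $2(m-1)<K$. Let $\Lambda$ be the interval $\left[\frac{K+1}{M+2},\frac{K+2}{M}\right]$.

In $I_u$, a head has utility $24/(m-1+j)$, where $j$ is the number of inputs of $u$ that are $0$.

The utility of a gate head in its large coalition always lies in $\Lambda$. By (1), it prefers $I_u$ exactly if all inputs are $1$. So it wants to move exactly if the gate is excited.

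The utility of a selector head in $S_y$ lies in $\Lambda$ if the carrier of $y$ is there. Otherwise it is $K/(M-1+j')$, where $j'\le2$ counts the guard's agents in $S_y$. Let $x$ be the input of the selector. The chain (1) gives the following.

- If the head is in $I_u$ and $x=1$, it stays.
- If it is in $S_y$ together with the carrier, it stays while $x=0$. When $x=1$, its only improving jump is to $I_u$. This holds wherever the guards' agents are.
- If it is in $I_u$ and $x=0$, the selector is excited and its guards are not. Then $j'=0$ for the unique open branch and $j'=2$ for the other. The only improving jump is to the source of the open branch, where the head then stays.

Thus, in the encoding of a state of the run, only the head of the excited unit can move, and its destination is determined. Afterwards only the carrier of the changing output can move. These two jumps produce the encoding of the next state. If no unit is excited, the structure is an equilibrium. ∎

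## 5 Convergence

### 5.1 Hardness

**Theorem 5.1.** *For Average and for Cutoff costs, with HIS or UIS and with $k$ part of the input, Possible Convergence and Necessary Convergence are PSPACE-complete. Hardness holds even if the dynamics are forced and the values are integers bounded by a polynomial in $n$. For Cutoff costs one may also require that $\lambda=10$ and that all coalition sizes stay below an absolute constant.*

*Proof.* A coalition structure has polynomial size, and an improving jump can be verified in polynomial time. A path to an equilibrium can therefore be guessed step by step in polynomial space, and so can a path that visits some structure twice. By Savitch's theorem, NPSPACE $=$ PSPACE [15], and this class is closed under complement. So both problems are in PSPACE.

For hardness, apply Lemma 2.1 and then Theorem 3.3 or 4.2. The dynamics are forced, so the two problems have the same answer. It is yes exactly if some iterate of the circuit starts with $1$. All $k$ coalitions always have at least two members, so the cost of isolation plays no role. ∎

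Scaling the values gives the same result for any other fixed rational $\lambda$. Under UIS nobody enters an empty coalition. There the theorem also holds for $k=n$, that is, without a limit on the number of coalitions.

**Corollary 5.2.** *For Average and for Cutoff costs, with HIS or UIS, and for arbitrarily large $k$, there are instances and initial structures with forced dynamics of each of the following kinds.*

1. *The dynamics reach an equilibrium, but only after $2^{\Omega(k)}$ jumps.*
2. *The dynamics enter a cycle of length $2^{\Omega(k)}$ and never leave it.*

*Here $n$ is polynomial in $k$ for Average costs, and $n=O(k)$ for Cutoff costs.*

*Proof.* Incrementing an $s$-bit counter needs a circuit of size $O(s)$, which gives $k=\Theta(s)$. For the first claim, start at zero and let the first bit be the most significant one. The run passes through $2^{s-1}-1$ phases before it stops. For the second claim, prepend a bit that is always $0$. The run is then infinite and encodes each of the $2^s$ counter values infinitely often. ∎

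### 5.2 Short Paths to Equilibrium

Both constructions rely on coalitions that interleave and that the agents will not untangle. With HIS and distinct values, this is the only obstacle to reaching an equilibrium quickly once all $k$ coalitions are in use. Under Maximum costs the obstacle disappears.

In a sorted structure, a *right move* is an improving jump of the largest member of a coalition to the next coalition on the right. A *left move* is defined symmetrically. We use two facts proved in [1, Section 3.1 and Appendix C] for all three cost functions under HIS, following [2]. They concern sorted structures with $k$ nonempty coalitions.

- A structure with neither kind of move is an equilibrium.
- If a structure has no right move, it still has none after a left move.

Part 1 below is an immediate consequence of these facts.

**Proposition 5.3.** *Assume HIS and pairwise distinct values.*

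1. *For each of the three cost functions, from every sorted structure with $k$ nonempty coalitions, an equilibrium can be reached within $2kn$ improving jumps.*
2. *For Maximum costs, from every structure, an equilibrium can be reached within $O(kn^2)$ improving jumps.*

*Proof.* For part 1, perform right moves while possible and then left moves while possible. In each stage, each of the $k-1$ boundaries moves in one direction only. By the two facts, the result is an equilibrium.

For part 2, first fill all empty coalitions, using at most $k$ improving jumps out of coalitions with at least two members. Let $\Phi\le kn$ be the sum, over all coalitions, of the difference between the ranks of the largest and the smallest member. Suppose that the intervals $[l_C,r_C]$ and $[l_D,r_D]$ spanned by two coalitions intersect, and that the first is at least as long as the second.

If neither interval contains the other, assume by symmetry that $l_C<l_D<r_C<r_D$. The agent at $r_C$ pays $r_C-l_C$ and would pay less than $r_D-l_D$ in $D$. So its jump to $D$ is improving, and it decreases $\Phi$.

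Otherwise $l_C<l_D\le r_D<r_C$. Move the members of $C$ below $r_D$ to $D$, in decreasing order of value. Before each of these jumps, the current interval of $D$ lies strictly inside that of $C$, so the jump is improving. Afterwards the two intervals are disjoint and contained in $[l_C,r_C]$, so $\Phi$ has decreased.

After at most $kn$ such rounds, each with at most $n$ jumps, the structure is sorted and has no empty coalition. Part 1 completes the proof. ∎

## Conclusion

On the line, an equilibrium is easy to compute. Under Average or Cutoff costs, however, it is PSPACE-complete to decide whether the agents will reach one from a given structure, even if they never have a choice of move. Among the nine variants of [1], every variant therefore either has the FIP or has a PSPACE-complete convergence problem.

The reductions use a growing number of coalitions and carefully prepared initial structures. The complexity for fixed $k$ remains open, although Example 1.1 shows that weak acyclicity fails for Average costs already at $k=2$. It would also be interesting to know how likely a random initial structure is to lead into a trap, and how long improving sequences can be in the variants with the FIP.

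## A Omitted Details from Section 3

*Proof of Lemma 3.2.* Number the mobile agents $1,\dots,N$ and the rooms $1,\dots,k$. Put
$$\nu=N+k,\qquad\varepsilon=\frac1{10^4\nu^2},\qquad Q=\frac{300}{\varepsilon^2},\qquad Z=\frac{40Q^2}{\varepsilon}.$$
Define
$$F(x)=\begin{cases}8/5,&x\le-1,\\ 2+(13x+x^2)/30,&-1\le x\le6,\\ 29/5+9(x-6)/10,&x\ge6.\end{cases}$$
This function is continuous and convex, its slopes lie in $[0,9/10]$, and $F(\pi_t)=\theta_t$ for all three types. For $-1\le a<x<b\le6$, the chord of $F$ over $[a,b]$ has, at $x$, the value
$$F(x)+(x-a)(b-x)/30.\tag{2}$$

**Step 1: Sites.** Mobile agent $i$ gets the value $x_i=\pi_{t_i}+10i\varepsilon$. Room number $j$ gets the four sites
$$-\tfrac65+j\varepsilon,\qquad-1+j\varepsilon,\qquad\tfrac{11}2+10j\varepsilon,\qquad8+10j\varepsilon.$$
For each agent $i$, assign distinct pairs $(\alpha,\beta)\in\{(1,4),(2,2),(4,1)\}$ to its permitted rooms. Give each such room the additional sites $x_i-\alpha\varepsilon$ and $x_i+\beta\varepsilon$. All sites are distinct, and all sites and values $x_i$ lie in $\varepsilon\mathbb Z$.

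Let $f_R$ interpolate $F$ linearly between consecutive sites of $R$, with slope $-1$ before the first site and slope $1$ after the last. Then $f_R$ is convex and equals $F$ at the sites of $R$.

Everywhere else $f_R>F$. Outside the extreme sites, this follows by comparing slopes. Between consecutive sites, it holds because $F$ is convex and not affine there. Hence
$$f_R(x)<f_{R'}(x)\quad\text{for every site $x$ of $R$ and every }R'\ne R.\tag{3}$$

Put $\vartheta_i=F(x_i)+4\varepsilon^2/30$. A room that is not permitted for $i$ has no site at distance less than $6\varepsilon$ from $x_i$. So (2) gives
$$f_R(x_i)=\vartheta_i\ \text{ if $R$ is permitted for $i$},\qquad f_R(x_i)>\vartheta_i\ \text{ otherwise}.\tag{4}$$

**Step 2: Mean distances.** For a site $s$ of room $R$, let $p_s\ge0$ be half the increase in the slope of $f_R$ at $s$. Then $\sum_sp_s=1$. The function $g(x)=\sum_sp_s|x-s|$ has the same slopes as $f_R$, so the two differ by a constant.

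If $R$ has number $j$, its first site $a$ and last site $b$ satisfy
$$f_R(a)+f_R(b)=\tfrac85+\tfrac{38}5+9j\varepsilon=b-a=g(a)+g(b).$$
Hence $f_R=g$.

Between consecutive sites $s,s'\in[-1,6]$, the slope of $f_R$ is $(13+s+s')/30$. The first and last chords span intervals of lengths $1/5$ and $5/2$, and $F$ maps sites into $\frac{\varepsilon^2}{30}\mathbb Z$. So all slopes lie in $\frac{\varepsilon^2}{150}\mathbb Z$, and each $Qp_s$ is an integer.

Let $B_R$ be the multiset with $Qp_s$ copies of each site $s$. It has $Q$ elements, and their mean distance from $x$ is $f_R(x)$. The sites $x_i-\alpha\varepsilon$ and $x_i+\beta\varepsilon$ occur at least once, since $F$ is strictly convex around them.

On $\varepsilon\mathbb Z$, every $f_R$ takes values in $\frac\varepsilon Q\mathbb Z$. Therefore the strict inequalities in (3) and (4) hold with a margin of at least $\varepsilon/Q$.

**Step 3: Biases and weights.** For each agent $i$ and permitted room $R$, let $\tau=Qb_{iR}/(2Z)$. Note that $|\tau|\le5Q/Z<\varepsilon$. In $B_R$, subtract $\tau$ from one copy of $x_i-\alpha\varepsilon$ and add $\tau$ to one copy of $x_i+\beta\varepsilon$.

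This adds $b_{iR}/Z$ to the mean distance from $x_i$. It leaves the mean distance from every other $x_{i'}$ unchanged, because both moved elements lie on the same side of $x_{i'}$.

Finally, replace each element of $B_R$ by $Z/(Qw_R)$ anchors with that value. Room $R$ now has $m_R=Z/w_R$ anchors.

**Step 4: Properties 1 and 2.** Fix a placement, an agent and a room $R$. Let $x$ be the value of the agent before the displacements of Step 3.

The displacements change each distance by at most $10Q/Z$. All distances are at most $10$. Adding the mobile agents and omitting the agent itself therefore change its mean distance to the anchors of $R$ by at most $10\nu/(m_R-1)\le400\nu/Z\le Q/Z$.

So the agent's cost in $R$ differs from $f_R(x)$ by at most
$$\frac{11Q}{Z}<\frac{\varepsilon}{2Q}.$$
Properties 1 and 2 now follow from (3), (4) and the margin $\varepsilon/Q$.

**Step 5: Property 3.** Let $R$ be permitted for $i$, and let $J$ be the set of other mobile agents in $R$. The mean distance from $x_i$ to the anchors of $R$ is exactly $\vartheta_i+b_{iR}/Z$. Hence
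$$Z\bigl(\mathrm{cost}(i,R)-\vartheta_i\bigr)=\frac{m_R}{m_R+|J|}\Bigl(b_{iR}+w_R\sum_{j\in J}\bigl(|x_i-x_j|-\vartheta_i\bigr)\Bigr).$$

Each summand differs from $\varphi(t_i,t_j)$ by at most $20\nu\varepsilon$. So the large bracket differs from the room cost by at most $400\nu^2\varepsilon=0.04$, and its absolute value is at most $11+100\nu$. The factor in front differs from $1$ by at most $20\nu/Z$.

The right-hand side is thus within $0.1$ of the room cost. Distinct room costs differ by at least $1/2$, which proves property 3.

There are at most $kZ+N$ agents. Multiplying all values by $160Q/\varepsilon$ turns them into polynomially bounded integers and changes no preference. ∎

## B Omitted Details from Section 4

*Proof of Lemma 4.1.* We measure groups of agents by their *mass*. A member of a small coalition has mass $1$, and a member of a large coalition has mass $1/W$. Since $2W$ is an integer, an even mass always corresponds to a whole number of agents.

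**Values.** Give the units their own origins, spaced $100$ apart. Relative to its origin, the head of a unit is at $-3$. The carrier of a gate is at $1$. The carriers of the outputs $y_0$ and $y_1$ of a selector are at $1$ and $3$, respectively.

Each unit has two lists of at most four distinct coalitions.

- The *left list* consists of the coalitions permitted for the head.
- The *right list* is $(S_y,T_y)$ for a gate and $(S_{y_0},T_{y_0},S_{y_1},T_{y_1})$ for a selector.

The $i$-th coalition of a list gets anchors at distance $9+10p+i$ from the origin, on the corresponding side, for each *layer* $p=0,1,2,3$.

Layer $0$ contains the numbers of anchors prescribed in properties 2 and 3. We use $\alpha=3$ for the carrier at $1$ and $\alpha=5$ for the carrier at $3$. Each of these groups has mass less than $25$. In layers $1$, $2$ and $3$, the $i$-th coalition gets the masses
$$200+40i,\qquad200,\qquad200-40i.$$

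A coalition occurs in at most four lists, so this uses a mass of at most $2500$ of its anchors. Put its remaining anchors at one private point, at distance more than $10$ from all other agents. These anchors have friends only in their own coalition and do not want to move.

**Properties 1–3.** The agents placed around an origin lie within distance $43$ of it, so agents at different origins are not friends. The mobile agents of one unit are mutual friends.

The anchors that are friends of the head are exactly those of the left layer $0$. For the carrier at $1$, they are those of the first two coalitions in the right layer $0$. For the carrier at $3$, they are those of the whole right layer $0$. This gives properties 1–3.

**Property 4.** At most three mobile agents are permitted in a small coalition and at most four in a large one. So the denominator of a utility lies in $[m-2,m+2]$ or in $[M-2,M+3]$, respectively. It follows that $m$ times the utility of an agent in a coalition equals the mass of its friends there, up to a relative error of $10^{-3}$.

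For the mobile agents, these masses are bounded as follows.

| Agent | In a permitted coalition, at least | In any other coalition, at most |
|---|---|---|
| head | $24$ | $2$ |
| carrier at $1$ | $3-1/(2W)$ | $2$ |
| carrier at $3$ | $5-1/(2W)$ | $4$ |

For the last entry, note that the friends in $T_{y_0}$ are three anchors and possibly the other carrier. The friends in $S_{y_0}$ have mass at most $3+2/W$. Hence no mobile agent wants to leave its permitted coalitions.

Now consider an anchor of the $i$-th coalition of a list, in layer $p$. All anchors that are its friends belong to the same list. Those of the $j$-th coalition lie in

- layers $p$ and $p+1$ if $j<i$,
- layers $p-1$, $p$ and $p+1$ if $j=i$,
- layers $p-1$ and $p$ if $j>i$,

as far as these layers exist. Counting the anchor itself, their masses are as follows.

| $p$ | $j=i$ | $j<i$ | $j>i$ |
|---|---|---|---|
| $0$ | $\ge200+40i$ | $\le225+40j$ | $\le25$ |
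| $1$ | $\ge400+40i$ | $400+40j$ | $\le385$ |
| $2$ | $600$ | $\le360$ | $\le560$ |
| $3$ | $400-40i$ | $\le160$ | $400-40j$ |

In every row, the anchor's own coalition leads all others by at least $15$, including those outside the list. Omitting the anchor itself removes a mass of at most $1$. Mobile friends add a mass of at most $3$. The relative error changes each side by less than $1$. So every anchor strictly prefers its own coalition. ∎
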